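# A Sum-of-Squares Proof of the Blind Separation Theorem for Non-zero Skewness Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Choi, Liu and Cichocki that independent skewed sources are separated exactly when the 2nd-order and pairwise 3rd-order cross-cumulants of the outputs vanish. If $\mathbf{R}$ is the output covariance matrix and $\mathbf{C}$ is the matrix of moments $E\{y_iy_j^2\}$, then each off-diagonal entry of $\mathbf{C}^T\mathbf{R}^{-1}\mathbf{C}$ is a sum of squared cross-talk terms. When $\mathbf{R}$ and $\mathbf{C}$ are diagonal, all these terms are zero, which is the theorem. The proof uses only matrix multiplication and the non-negativity of real squares.

**Key Words:** blind source separation, cross-cumulants, skewness, sums of squares.

## 1 Introduction

In *blind source separation*, one observes an unknown linear mixture of independent signals and tries to undo it. An adaptive algorithm can cancel only a limited set of output statistics, so one needs to know which sets guarantee separation. Choi, Liu and Cichocki [2] showed that, for sources with non-zero skewness, it is enough to cancel $E\{y_iy_j\}$ and $E\{y_iy_j^2\}$ for $i\neq j$. Moments of three distinct outputs are left unconstrained. Arguments that assume the whole output cumulant tensor is diagonal, such as [4, Theorem 5.3], therefore do not cover this result.

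The proof in [2] reduces the system to an orthogonal matrix and solves a quadratic equation for each entry. It then compares the supports of pairs of rows and undoes the reduction. Related conditions on cumulants of general order were given by Nadal and Parga [5] and by Zhu, Cao and Ding [8]. More recently, Ribot, Seigal and Zwiernik [6] treated the question as uniqueness of an orthogonal basis of tensor eigenvectors. They argue from Robeva's list of all eigenvectors [7], again comparing supports [6, Lemma 3.3], or from the normal form of an orthogonal matrix [6, Theorem 4.1]. Our comparison is with these two arguments and that of [2]. The results of [5], [8] and [6, Theorem 4.4] are cited for their statements only.

In this paper, the theorem is read off from one matrix product. There is no reduction to orthogonal matrices, no equation to solve for the entries, and no case analysis of supports. The ingredients have precedents. For orthogonal systems, our identity is the $(i,i,j,j)$ entry of the formula for contracting an orthogonally decomposable tensor with itself, which is used in [7, Lemma 3.5] and [1, Section 2] to find equations for such tensors. A vanishing sum of squares also occurs inside the support argument of [2], and in 4th-order separation when the kurtoses have a common sign [3]. Our contribution is the observation that this entry involves only the pairwise cumulants and by itself proves the theorem. No cited result is used in the proofs.

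## 2 Mixing Model and Learning Algorithm

Let $\mathbf{x}=\mathbf{A}\mathbf{s}$ be the observation of $n$ real sources, with the time index suppressed. The assumptions of [2] are as follows.

**A1:** The real $n\times n$ matrix $\mathbf{A}$ is invertible.

**A2:** The sources $s_1,\ldots,s_n$ are independent at every instant.

**A3:** Every source is stationary and ergodic, with mean zero and positive variance.

**A4:** Every third moment $\kappa_k=E\{s_k^3\}$ is non-zero.

The network of [2] has a feedforward matrix $\mathbf{W}$ and a strictly lower triangular feedback matrix $\mathbf{U}=[u_{ij}]$. Its output is

$$\mathbf{y}=\mathbf{G}\mathbf{s},\qquad \mathbf{G}=[g_{ik}]=(\mathbf{I}+\mathbf{U})^{-1}\mathbf{W}\mathbf{A}. \tag{1}$$

The sources are *separated* when

$$\mathbf{G}=\mathbf{P}\mathbf{\Lambda}, \tag{2}$$

with $\mathbf{P}$ a permutation matrix and $\mathbf{\Lambda}$ a nonsingular diagonal matrix.

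Define $\mathbf{R}=[r_{ij}]$ and $\mathbf{C}=[c_{ij}]$ by $r_{ij}=E\{y_iy_j\}$ and $c_{ij}=E\{y_iy_j^2\}$. After averaging over the sources, the learning algorithm of [2] is

$$\frac{d\mathbf{W}}{dt}=\eta\,(\mathbf{D}-\mathbf{R}+\mathbf{C}-\mathbf{C}^T)\mathbf{W},\qquad \frac{du_{ij}}{dt}=\gamma\,c_{ij}\quad (i>j), \tag{3}$$

where $\eta,\gamma>0$ and $\mathbf{D}$ is either a fixed invertible diagonal matrix or the diagonal part of $\mathbf{R}$.

## 3 Analysis of the Separation Conditions

This section proves the main theorem of [2] and then applies it to (3). Rescaling the sources does not affect whether (2) holds, so, as in [2], we give them unit variance. Write $\mathbf{K}_s=\mathrm{diag}\{\kappa_1,\ldots,\kappa_n\}$, and let $\circ$ be the entrywise product. By A2 and A3, $E\{s_ks_ls_m\}=0$ unless $k=l=m$. Hence $c_{ij}=\sum_k g_{ik}\kappa_kg_{jk}^2$, and

$$\mathbf{R}=\mathbf{G}\mathbf{G}^T,\qquad \mathbf{C}=\mathbf{G}\mathbf{K}_s(\mathbf{G}\circ\mathbf{G})^T. \tag{4}$$

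**Lemma 1** *If $\mathbf{G}$ is nonsingular, then for all $i,j$,*

$$[\mathbf{C}^T\mathbf{R}^{-1}\mathbf{C}]_{ij}=\sum_{k=1}^n(\kappa_k\,g_{ik}\,g_{jk})^2. \tag{5}$$

*Proof of Lemma 1:* Since $\mathbf{G}^T(\mathbf{G}\mathbf{G}^T)^{-1}\mathbf{G}=\mathbf{I}$, equation (4) gives $\mathbf{C}^T\mathbf{R}^{-1}\mathbf{C}=(\mathbf{G}\circ\mathbf{G})\mathbf{K}_s^2(\mathbf{G}\circ\mathbf{G})^T$. □

**Theorem 1 (Main Theorem of [2])** *Under A1–A4, the matrix $\mathbf{G}$ has the form (2) if and only if there are nonsingular diagonal matrices $\mathbf{\Lambda}_1,\mathbf{\Lambda}_2$ with*

$$\mathbf{G}\mathbf{G}^T=\mathbf{\Lambda}_1, \tag{6}$$

$$\mathbf{G}\mathbf{K}_s(\mathbf{G}\circ\mathbf{G})^T=\mathbf{\Lambda}_2. \tag{7}$$

*Proof of Main Theorem:*

i) $\Rightarrow$: For $\mathbf{G}=\mathbf{P}\mathbf{\Lambda}$, the left sides of (6) and (7) are $\mathbf{P}\mathbf{\Lambda}^2\mathbf{P}^T$ and $\mathbf{P}\mathbf{\Lambda}^3\mathbf{K}_s\mathbf{P}^T$. Both are diagonal and nonsingular.

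ii) $\Leftarrow$: By (6), $\mathbf{G}$ is nonsingular. For $i\neq j$, Lemma 1 gives

$$\sum_{k=1}^n(\kappa_k\,g_{ik}\,g_{jk})^2=[\mathbf{\Lambda}_2\mathbf{\Lambda}_1^{-1}\mathbf{\Lambda}_2]_{ij}=0. \tag{8}$$

By A4, $g_{ik}g_{jk}=0$ for every $k$, so no column of $\mathbf{G}$ has two non-zero entries. Being linearly independent, the columns are non-zero multiples of distinct coordinate vectors, which is (2). □

Part ii) never uses the nonsingularity of $\mathbf{\Lambda}_2$. That condition therefore need not be checked when the result is applied to the algorithm.

**Corollary 1** *Every equilibrium of (3) with $\mathbf{W}$ nonsingular, whether stable or not, separates the sources.*

*Proof of Corollary 1:* At such a point, $\mathbf{D}-\mathbf{R}+\mathbf{C}-\mathbf{C}^T=\mathbf{0}$. The symmetric part gives $\mathbf{R}=\mathbf{D}$, and the antisymmetric part gives $\mathbf{C}=\mathbf{C}^T$. Since also $c_{ij}=0$ for $i>j$, the matrix $\mathbf{C}$ is diagonal. By (1), $\mathbf{G}$ and hence $\mathbf{R}$ are nonsingular, so part ii) applies. □

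Nonsingularity of $\mathbf{W}$ is implicit in (6). It excludes degenerate equilibria such as $\mathbf{W}=\mathbf{0}$.

**Remark.** Part ii) also yields two known extensions (compare [5] and [6, Theorem 4.4]).

First, one skewness $\kappa_m$ may be zero. For $i\neq j$, (8) still gives $g_{ik}g_{jk}=0$ when $k\neq m$, and then (6) gives $g_{im}g_{jm}=r_{ij}=0$.

Second, the order 3 may be replaced by any odd order $d\geq3$. Let $\mathbf{K}_s$ hold the $d$th-order cumulants, and replace $\mathbf{G}\circ\mathbf{G}$ by $[g_{ik}^{d-1}]$. The terms of (8) become $\kappa_k^2(g_{ik}g_{jk})^{d-1}$, which are again non-negative.

## 4 Worked Examples

Identity (5) also holds when the sources are not separated. The following examples illustrate this and play no part in the proof.

### 4.1 Example 1: Uncorrelated but Mixed Outputs

Take two centered exponential sources of unit variance, so that $\kappa_1=\kappa_2=2$. One choice of $\mathbf{G}$, with its output statistics, is

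$$\mathbf{G}=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad \mathbf{R}=\begin{bmatrix}2&0\\0&2\end{bmatrix},\qquad \mathbf{C}=\begin{bmatrix}4&4\\0&0\end{bmatrix}. \tag{9}$$

Both sides of (5) equal $8$ for $(i,j)=(1,2)$. The outputs are uncorrelated and $c_{21}=0$, yet each output contains both sources. Thus (7) cannot be weakened to require only a triangular matrix.

### 4.2 Example 2: Nearly Vanishing Cross-cumulants

Suppose that $\mathbf{R}=\mathbf{I}$ and $|c_{ij}|\leq\varepsilon$ for all $i\neq j$, and put $\kappa=\max_k|\kappa_k|$. The rows of $\mathbf{G}$ are unit vectors, so $|c_{ii}|\leq\kappa\sum_k|g_{ik}|^3\leq\kappa$. For $i\neq j$, (5) then gives

$$\sum_{k=1}^n(\kappa_k\,g_{ik}\,g_{jk})^2=\sum_{l=1}^n c_{li}c_{lj}\leq 2\kappa\varepsilon+(n-2)\varepsilon^2. \tag{10}$$

This bounds the cross-talk $|g_{ik}g_{jk}|$ of each source in terms of its skewness and the residual cross-cumulants. We do not claim that the bound is sharp.

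## 5 Conclusion

The separation theorem of Choi, Liu and Cichocki was proved under its original hypotheses from a single identity: the entries of $\mathbf{C}^T\mathbf{R}^{-1}\mathbf{C}$ are sums of squares. The same computation covers one source of zero skewness and all odd orders, and it bounds the cross-talk when the 3rd-order conditions hold only approximately.

## References

[1] A. Boralevi, J. Draisma, E. Horobeţ, and E. Robeva, "Orthogonal and unitary tensor decomposition from an algebraic perspective," arXiv:1512.08031, 2015.

[2] S. Choi, R. Liu, and A. Cichocki, "A spurious equilibria-free learning algorithm for the blind separation of non-zero skewness signals," *Neural Processing Letters*, Vol. 7, 1998.

[3] A. Mansour and C. Jutten, "Fourth-order criteria for blind sources separation," *IEEE Trans. on Signal Processing*, Vol. 43, 1995.

[4] G. Mesters and P. Zwiernik, "Non-independent components analysis," arXiv:2206.13668, 2022.

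[5] J.-P. Nadal and N. Parga, "Redundancy reduction and independent component analysis: Conditions on cumulants and adaptive approaches," *Neural Computation*, Vol. 9, pp. 1421–1456, 1997.

[6] Á. Ribot, A. Seigal, and P. Zwiernik, "Beyond independent component analysis: Identifiability and algorithms," arXiv:2510.07525, 2025.

[7] E. Robeva, "Orthogonal decomposition of symmetric tensors," *SIAM Journal on Matrix Analysis and Applications*, Vol. 37, pp. 86–102, 2016; arXiv:1409.6685.

[8] J. Zhu, X.-R. Cao, and Z. Ding, "An algebraic principle for blind separation of white non-Gaussian sources," *Signal Processing*, Vol. 76, pp. 105–115, 1999.
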